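# Polygons, knapsacks and the limits of multistar inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2002, Letchford, Eglese and Lysgaard gave two procedures for generating multistar inequalities for the Capacitated Vehicle Routing Problem: a *polygon* procedure for homogeneous inequalities and a *knapsack* procedure for inhomogeneous ones. We study how far these can be improved, for general demands and an unlimited fleet. A relaxation is judged by the largest factor by which its points can violate a large multistar inequality.

For generalized large multistars, this factor is exactly $1+2/e$ for the polygon procedure with rounded bin packing bounds. It is exactly $1+2/(e+1)$ for all valid homogeneous multistar and partial multistar inequalities together. For knapsack large multistars, it is exactly 2 when the capacity inequalities and the original knapsack constraint are used. It remains 2 if one also uses all up-lifted covers and any $2^{o(n)}$ knapsack inequalities chosen from the demands alone. A factor tending to 2 can then be lost in the lower bound itself, with metric costs.

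We also give metric instances on which both procedures together yield asymptotically half of the optimum, while one further homogeneous multistar inequality closes the gap.

**Key words.** vehicle routing – valid inequalities – worst-case analysis

## 1. Introduction

In the *Capacitated Vehicle Routing Problem* (CVRP), we have a complete undirected graph on a depot $0$ and a set of customers $V_c=\{1,\dots,n\}$. Edge $\{i,j\}$ has cost $c_{ij}$, and customer $i$ has an integer demand $0<q_i\le Q$. The customers must be partitioned, as cheaply as possible, into any number of routes through the depot, each with demand at most $Q$. Costs are *metric* if they obey the triangle inequality.

For disjoint $N,S\subseteq V_c$, let $E(N)$ be the set of edges inside $N$, $E(N:S)$ the set of edges between $N$ and $S$, and $\delta(N)$ the set of edges leaving $N$. Sums are written $q(N)$, $x(E(N))$ and so on, and $x(N:S)$ abbreviates $x(E(N:S))$.

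A *point* is a vector $x\ge0$ satisfying the degree equations $x(\delta(\{i\}))=2$ for $i\in V_c$. These equations determine the values on the depot edges. We therefore specify, scale and compare points on the edges between customers only. Put
$$p(N)=|N|-x(E(N))=\tfrac12x(\delta(N)).$$

By a *forest* we always mean a collection of vertex-disjoint paths on $V_c$, identified with its incidence vector. For a forest, $p(N)$ counts the components induced on $N$. A forest is *feasible* if each component has demand at most $Q$. The feasible forests are exactly the CVRP solutions.

Let $k(N)$ be the number of bins of size $Q$ needed to pack the demands in $N$, and let $\bar k(N)=\lceil q(N)/Q\rceil$. The *capacity inequalities* are $p(N)\ge k(N)$. Their *rounded* version has $\bar k$ in place of $k$.

Letchford, Eglese & Lysgaard [7] unified the known *multistar* inequalities by means of two procedures. The first approximates a planar projection of the CVRP polytope. The second needs a knapsack inequality as input, and they left open how best to choose it. Our goal is to find out how much could be gained by perfecting either procedure.

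Section 2 reviews previous work and defines our measure of quality. Section 3 gives the exact worst case for the rounded version of the first procedure, and for its best possible replacement. Section 4 deals with the choice of knapsack inequalities. Section 5 exhibits a multistar inequality that asymptotically doubles the bound given by both procedures. Section 6 concludes.

## 2. Previous work

### 2.1. The work of Letchford, Eglese and Lysgaard

Multistars and partial multistars originate with Araque, Hall & Magnanti [1]. Each is specified by a *triple* $(N,C,S)$, consisting of a nucleus $N\subseteq V_c$, connectors $C\subseteq N$ and satellites $S\subseteq V_c\setminus N$. We call a linear inequality *homogeneous* if, for some triple, it involves only
$$\alpha=x(C:S)\qquad\text{and}\qquad\beta=x(E(N)).$$
We allow $S=\emptyset$, so the capacity inequalities are included.

Let $\kappa$ be $k$ or $\bar k$. Let $S_\mu$ and $C_\mu$ consist of $\mu$ members of smallest demand in $S$ and $C$, respectively. The *polygon procedure* [7, Lemmas 1, 3, 4 and 5] forms the convex hull of the non-negative integer pairs $(\alpha,\beta)$ satisfying
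$$\alpha\le\min\{2|C|,\,2|S|,\,|C|+|S|-\kappa(C\cup S)\},\qquad \beta\le|N|-\lceil\alpha/2\rceil,\tag{1}$$
$$\beta\le|N|+\mu-\alpha-\kappa(N\cup S_\mu),\quad\text{where }\mu=\min\{\alpha,|S|\},\tag{2}$$
$$\beta\le|N|+|C|-\alpha-\kappa((N\setminus C)\cup C_\nu\cup S_\nu),\quad\text{if }\nu=2|C|-\alpha\le\min\{|C|,|S|\}.\tag{3}$$
The inequalities describing these hulls are valid. We call them the *polygon inequalities* when $\kappa=k$, and the *rounded polygon inequalities* when $\kappa=\bar k$. The rounded version is weaker, but takes polynomial time per triple. (One further bound in [7] applies only to unit demand instances, so it does not affect our examples.)

Call $\gamma\in\mathbb R^n_+$ *admissible* if $\gamma(W)\le1$ whenever $q(W)\le Q$. Such a vector is a valid inequality for the knapsack polytope, scaled to have right-hand side 1. It satisfies $\gamma_j\le1$ and $\gamma(W)\le k(W)$. Each admissible vector yields the valid *knapsack large multistar* (KLM) inequalities [7, Theorem 6]
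$$p(N)\ \ge\ L_\gamma(N):=\gamma(N)+\sum_{j\in V_c\setminus N}\gamma_j\,x(N:\{j\})\qquad(\emptyset\ne N\subseteq V_c).\tag{4}$$
The naïve choice $\gamma=q/Q$ gives the *generalized large multistar* (GLM) inequalities. Decreasing $x$ preserves both the capacity inequalities and (4).

In [7], separation for a fixed $\gamma$ is reduced to a minimum cut problem. In the experiments there, the naïve choice worked better than lifted covers. The authors explained this in part by the *strength* $\gamma(V_c)$, which the naïve choice maximized in seven of the eight instances checked.

### 2.2. Subsequent and related work

Homogeneous inequalities became part of the branch-and-cut algorithm in [12]. Gouveia [6] had obtained the GLM inequalities by projecting a one-commodity flow formulation. Letchford & Salazar-González showed that the KLM inequalities are implied by the set partitioning relaxation [8] and by a strengthened multi-commodity flow relaxation [9]. They also studied relaxations solvable in pseudo-polynomial time [10]. We know of no earlier worst-case comparison between the classes of multistar inequalities.

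Our comparison is in the spirit of the one made by Goemans [5] for the travelling salesman problem. (For integrality ratios of capacity relaxations, see [3].) The *violation factor* of (4) at a point is $L_\gamma(N)/p(N)$. The *KLM ratio* of a family of inequalities is the supremum of this factor over all instances, all points satisfying the family, all $N$ and all admissible $\gamma$. The *GLM ratio* is defined in the same way with $\gamma=q/Q$. Thus the GLM ratio is the least $\rho$ for which the family always implies the GLM inequalities for vehicles of capacity $\rho Q$.

Section 4 borrows from the knapsack literature. Bienstock & McClosky [2] showed that inequalities with small integer coefficients can leave a gap close to 2. Faenza & Sanità [4] used one large item and many equal small ones to show that a sufficiently accurate approximation of a knapsack polytope needs superpolynomially many inequalities. We use the same pattern of demands. Here, however, each knapsack inequality generates exponentially many cuts, and the capacity inequalities must hold as well.

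## 3. The limits of homogeneous inequalities

### 3.1. Upper bounds

Say that customers $i$ and $j$ *conflict* if $q_i+q_j>Q$. Sets of conflicting customers are a familiar device (see, e.g., [11]). We use them in the following form.

**Lemma 1.** *Let $B\subseteq N$ and $S\subseteq V_c\setminus N$. Suppose that each member of $B$ conflicts with all other members of $B\cup S$. Then the homogeneous* conflict inequality
$$p(N)\ge|B|+\tfrac12x(N:S)\tag{5}$$
*is valid.*

*Proof.* In a feasible forest, $|B|$ of the components induced on $N$ meet $B$. These have no edge to $S$. Every other component has at most two. ∎

**Lemma 2.** *Suppose that $x$ satisfies the polygon inequalities and $\gamma$ is admissible, or that $x$ satisfies the rounded polygon inequalities and $\gamma=q/Q$. Then every violation factor for $\gamma$ is at most $1+2/e$. If $x$ also satisfies the conflict inequalities, it is at most $1+2/(e+1)$.*

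*Proof.* Fix $N$, and write $p=p(N)$ and $h=1-\gamma(N)/p$. For $0\le\theta\le1$, let
$$S^\theta=\{j\in V_c\setminus N:\gamma_j>\theta\},\qquad U(\theta)=x(N:S^\theta)/p.$$
Then $U\le2$, and
$$L_\gamma(N)/p=1-h+\int_0^1U(\theta)\,d\theta.\tag{6}$$

Under either hypothesis, $\kappa(W)\ge\gamma(W)$ for all $W$. For the triple $(N,N,S^\theta)$, condition (2) therefore gives
$$|N|-\beta\ge\alpha-\mu+\gamma(N)+\theta\mu\ge\gamma(N)+\theta\alpha.$$
The resulting linear inequality holds throughout the polygon, so $\theta U(\theta)\le h$. Hence the integral in (6) is at most
$$\frac2e+\int_{1/e}^1\frac h\theta\,d\theta=\frac2e+h.$$

For the second claim, take $\theta\le1/2$. Put $B=S^{1-\theta}$ and $S=S^\theta\setminus B$. Since $\gamma$ is admissible, Lemma 1 applies with nucleus $N\cup B$, and so
$$p+|B|-x(N:B)\ge p(N\cup B)\ge|B|+\tfrac12x(N:S).$$
This says that $U(\theta)+U(1-\theta)\le2$. With $\theta_0=1/(e+1)$, the integral in (6) is now at most
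$$2\theta_0+\int_{\theta_0}^{1-\theta_0}\frac h\theta\,d\theta=2\theta_0+h.\qquad∎$$

### 3.2. A family of fractional points

To show that these bounds are tight, we need points that satisfy the inequalities for every triple. We verify this with random forests, which may depend on the triple.

Fix a triple and a choice of $\kappa$. Let $Y$ be a forest with edges in $E(N)\cup E(C:S)$. Let $N^\circ$ be $N$ without the connectors that have two edges to $S$. Call $Y$ *acceptable* if

- (a) it induces at least $\kappa(W)$ components on every $W$ with $N^\circ\subseteq W\subseteq N\cup S$, and
- (b) its edges in $E(C:S)$ form at least $\kappa(C\cup S)$ components on the vertex set $C\cup S$.

Feasible forests on these edges are acceptable, and deleting edges preserves acceptability.

**Lemma 3.** *Let $Y$ be a random forest with $\mathbb E\,Y(E(N))\ge x(E(N))$ and $\mathbb E\,Y(C:S)\ge x(C:S)$. If $Y$ is always feasible, then $x$ satisfies all valid homogeneous inequalities for the triple. If $Y$ is always acceptable, then $(x(C:S),x(E(N)))$ lies in the polygon defined by $\kappa$.*

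*Proof.* By deleting edges at random, we may assume that both hypotheses hold with equality. This proves the first claim. For the second, we show that an acceptable forest satisfies (1)–(3).

Condition (1) follows from (b) and the degree bounds. Now let $N^\circ\subseteq N'\subseteq N$. The set $N'$ spans $\beta$ edges and sends $\alpha'=\alpha-2|N\setminus N'|$ edges to $S$. Choose $T\subseteq S$ of size $\mu'=\min\{\alpha',|S|\}$ containing all neighbours of $N'$ in $S$. By (a),
$$|N'|+\mu'-\beta-\alpha'\ge\kappa(N'\cup T)\ge\kappa(N'\cup S_{\mu'}).$$
Taking $N'=N$ gives (2).

When (3) applies, at least $\alpha-|C|\ge0$ connectors have two edges to $S$. Remove exactly that many to obtain $N'$. Then $\mu'=\alpha'=|C\cap N'|=\nu$, and (3) follows. ∎

The construction is as follows. Fix an integer $v\ge2$, let $Q$ tend to infinity, and put $\ell=\lceil\sqrt Q\rceil$. The customers are:

- a set $A$ of $a\le vQ$ customers of demand 1, where $v$ divides $a$ and $a/Q$ tends to a positive limit;
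- classes $B_1,\dots,B_g$, where $g\le2v$ and $B_r$ consists of $Q^6$ customers of demand $b_r$.

We require $Q-2\ell\ge b_1\ge\dots\ge b_g\ge1$. Put $b_r=0$ for $r>g$, and let $B$ be the union of the classes.

Order $A$ uniformly at random and cut the order into $v$ paths of equal length. Attach a random member of $B_r$ to the start of the $r$th path, and a random member of $B_{2v+1-r}$ to its end, whenever these classes exist. All choices are uniform and independent. Call the resulting forest $X$, and define
$$x^*=(1-Q^{-2})\,\mathbb E X.$$
At this point,
$$p(A)=v+o(1),\qquad x^*(A:B_r)=1-o(1)\quad(r\le g).\tag{7}$$

**Lemma 4.** *Let $Q$ be sufficiently large. If*
$$a+rb_r\le vQ\qquad(r=1,\dots,g),\tag{8}$$
*then $x^*$ satisfies all rounded polygon inequalities. If also*
$$b_r+b_{2v+1-r}\le Q-2\ell\qquad(r=1,\dots,v),\tag{9}$$
*then $x^*$ satisfies all valid homogeneous inequalities.*

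*Proof.* Fix a triple. We apply Lemma 3, using acceptable forests with $\kappa=\bar k$ for the first claim and feasible forests for the second. We begin with two reductions.

*Thin cells.* The *cells* are the sets $B_r\cap C$, $B_r\cap(N\setminus C)$ and $B_r\cap S$. A cell is *thick* if it has at least $Q^2$ members, and *thin* otherwise. Let $X^-$ be $X$ without the edges that meet thin cells. The expected number of removed edges is at most $6vQ^{-4}$.

It suffices to find a random forest $Y$ of the required kind such that
$$\mathbb E\,Y(F)\ge(1-Q^{-3})\,\mathbb E\,X^-(F)\qquad\text{for }F=E(N)\text{ and }F=E(C:S).\tag{10}$$
Indeed, for each edge $f\in E(N)\cup E(C:S)$ meeting a thin cell, use the one-edge forest $\{f\}$ with probability $\mathbb E X_f$. This forest is feasible whenever the probability is positive. Use $Y$ with the remaining probability. Since $(1-6vQ^{-4})(1-Q^{-3})\ge1-Q^{-2}$, Lemma 3 applies to this mixture.

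*Good orders.* Let $H$ be the larger of $A\cap N$ and $A\setminus N$, breaking ties arbitrarily. Call $X$ *good* if any $\ell$ consecutive vertices of $A$ on a path span an edge inside $H$.

Expose the vertices in $\ell$ given consecutive positions, two at a time. Each pair lies in $H$ with conditional probability at least $(1/2-\ell/a)^2\ge1/5$. So $X$ fails to be good with probability at most $a(4/5)^{\lfloor\ell/2\rfloor}$.

Conditioning on the presence of a given edge restricts the order of $A$ by an event of probability at least $1/a$. The conditional probability of failure is therefore at most $a^2(4/5)^{\lfloor\ell/2\rfloor}\le Q^{-3}$. Thus (10) holds if, for each good $X$, we can find a forest of the required kind with at least as many edges as $X^-$ in each of $E(N)$ and $E(C:S)$. For other $X$ we use the empty forest.

If $H=A\setminus N$, keep just the edges of $X^-$ in $E(N)\cup E(C:S)$. None lies inside $H$. Each component then has fewer than $\ell$ vertices of $A$ and at most one of $B$, so the forest is feasible.

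From now on, assume that $H=A\cap N$. Let $r$ be the largest index for which $B_r\cap S$ is thick. If there is none, put $r=0$ and read $rb_r$ as zero. At most $r$ vertices of $B\cap S$ have an edge in $X^-$.

*The first claim.* Let $X$ be good. Keep the edges of $X^-$ in $E(N)\cup E(C:S)$, and replace the non-isolated vertices of $B\cap S$ by distinct members of $B_r\cap S$. We show that the resulting forest $Y$ is acceptable.

Suppose that a set $W$ contains exactly $I$ vertices of $B$ that are isolated in $Y$. If $I\ge Q^2-2v$, then
$$q(W)\le I(Q-1)+a+2vQ\le IQ.$$
In that case the isolated vertices alone provide $\bar k(W)$ components. This proves (a) when $N$ contains a thick cell, and (b) when $C\cup S$ does.

Suppose that $N$ contains no thick cell, and let $N^\circ\subseteq W\subseteq N\cup S$. All vertices of $B\cap N$ are isolated, so (8) gives
$$q(W)\le IQ+a+rb_r\le(I+v)Q.$$
Each of the $v$ paths has an edge inside $H$, and the ends of that edge belong to $N^\circ$. Hence $Y$ induces at least $I+v$ components on $W$, and (a) holds.

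If $C\cup S$ contains no thick cell, the edges of $Y$ in $E(C:S)$ avoid $B$, and none lies inside $H$. They form a feasible forest, so (b) holds.

*The second claim.* We distinguish two cases.

- *Case 1: $N$ contains a thick cell.* Let $X$ be good. On each path of $X^-$ through $A$, delete the edges inside $H$. If $j\ge1$ edges are deleted, then $j+1$ pieces remain, each with fewer than $\ell$ vertices of $A$. Join the first piece to the last by an edge between their newly created ends. Attach an end of each other piece to its own isolated vertex of the thick cell. At most $a\le Q^2-2v$ such vertices are needed in total. We have replaced $j$ edges of $E(N)$ by $j$ edges of $E(N)$, and changed nothing in $E(C:S)$. The joined piece is feasible by (9), and the others are feasible because $b_1\le Q-2\ell$.

- *Case 2: $N$ contains no thick cell.* Here we establish (10) directly. Distribute $r$ members of $B_r\cap S$ as evenly as possible among $v$ vehicles. A vehicle receives two only if $r>v$, and then $2b_r\le b_v+b_{v+1}<Q$. So each vehicle has spare capacity, and by (8) the total spare capacity is at least $a$. We can therefore cover $A$ by $v$ non-empty paths and attach the $r$ satellites at their ends, obtaining a feasible forest. Now permute $A$ uniformly at random. Each edge inside $A$ appears with the same probability as in $X$. Each vertex of $A$ has on average $r/a$ edges to $B\cap S$, compared with at most $r/a$ in $X^-$. Since $X^-$ has no edge at $B\cap N$, (10) follows. ∎

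### 3.3. The exact ratios

Let $0\le h<1$, and let $f:(0,2]\to[0,1]$ be non-increasing. Choose
$$a=v\lfloor(1-h)Q\rfloor,\qquad b_r=\lfloor(Q-2\ell)f(r/v)\rfloor,$$
keeping the classes with $f(r/v)>0$. Condition (8) holds if $sf(s)\le h$ for all $s$. Condition (9) holds if $f(s)+f(2-s)\le1$ for $0<s\le1$.

Let $Q$, and then $v$, tend to infinity. By (7), the violation factor of the GLM inequality with nucleus $A$ tends to
$$1-h+\int_0^2f(s)\,ds.\tag{11}$$

**Theorem 1.** *The GLM ratio of the rounded polygon inequalities is exactly $1+2/e\approx1.736$.*

*Proof.* Lemma 2 gives the upper bound. For the lower bound, take $h=2/e$ and $f(s)=\min\{1,h/s\}$. The first part of Lemma 4 applies. The integral in (11) is $h+h\ln(2/h)=2h$. ∎

**Theorem 2.** *The GLM ratio and the KLM ratio of the family of all valid homogeneous multistar and partial multistar inequalities are both exactly $1+2/(e+1)\approx1.538$.*

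*Proof.* The family contains the polygon and conflict inequalities, so Lemma 2 gives the upper bound. For the lower bound, take $h=2e/(e+1)^2$ and
$$f(s)=\begin{cases}\min\{1,\ h/s\},&0<s\le1,\\ \min\{h/s,\ 1-f(2-s)\},&1<s<2,\end{cases}$$
with $f(2)=0$. This function is non-increasing and satisfies $sf(s)\le h$. Moreover,
$$f(s)+f(2-s)=\min\Bigl\{1,\ \frac hs+\frac h{2-s}\Bigr\}\qquad(0<s\le1).$$
So the second part of Lemma 4 applies. The two terms in the minimum agree at $s_0=2/(e+1)$. The integral in (11) is therefore
$$s_0+h\ln\frac{2-s_0}{s_0}=s_0+h.\qquad∎$$

For comparison, the rounded capacity inequalities have GLM ratio 3. The upper bound follows from (6). For the lower bound, take $h=0$ and $f=1$. When $S=\emptyset$, the proof of the first part of Lemma 4 needs only $a\le vQ$ in place of (8).

The rounded polygon procedure thus lowers the ratio from 3 to about 1.736. Adding the conflict inequalities lowers it to about 1.538. Computing every planar projection exactly would lower it no further.

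## 4. Choosing inhomogeneous inequalities

We turn to the choice of $\gamma$. The naïve choice has a simple guarantee.

**Lemma 5.** *At a point satisfying the rounded capacity and GLM inequalities, every KLM inequality has violation factor at most 2.*

*Proof.* Put $y_i=1/p(N)$ for $i\in N$, and $y_j=x(N:\{j\})/p(N)$ for the other customers. From $p(N)\ge1$ and $p(N\cup\{j\})\ge1$ we get $y\le1$. The GLM inequality gives $q^Ty\le Q$. A vertex of $\{y\in[0,1]^n:q^Ty\le Q\}$ has at most one fractional coordinate. Hence $\gamma^Ty\le2$ for every admissible $\gamma$. ∎

To show that this is hard to improve, fix an integer $w\ge8$ and put $\eta=1/w$. All instances in this section consist of a set $R$ of exactly $Q$ customers of demand 1, and a set $B$ of customers with demands in $(Q/2,\,Q-d]$, for an integer $d\ge w$.

For an admissible $\gamma$, let $D_\gamma$ consist of $d$ members of $R$ with the largest coefficients. Then
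$$\gamma(R)\le1,\qquad\gamma_j+\gamma(D_\gamma)\le1\quad(j\in B).\tag{12}$$
Call $T\subseteq R$ *heavy* for $\gamma$ if $\gamma(T\setminus D_\gamma)>\eta/2$.

**Lemma 6.** *A uniformly random subset of $R$, of a given size at most $Q/(8w)$, is heavy for $\gamma$ with probability at most $e^{-d/(4w)}$.*

*Proof.* Put $z_i=d\gamma_i$ on $R\setminus D_\gamma$, and $z_i=0$ on $D_\gamma$. By (12), $0\le z_i\le1$ and $z(R)\le d$. For a random subset $T$ of size $t$, Maclaurin's inequality gives
$$\mathbb E\,e^{z(T)}\le\Bigl(\frac1Q\sum_{i\in R}e^{z_i}\Bigr)^t\le\Bigl(1+\frac{2d}Q\Bigr)^t\le e^{d/(4w)}.$$
The set $T$ is heavy exactly when $z(T)>d/(2w)$. Apply Markov's inequality. ∎

A *weakened path* is a path containing at most one member of $B$. Its edges have value 1, except that the second edge on either side of that member has value $1-\eta$.

**Lemma 7.** *Suppose that $x$ consists of disjoint weakened paths, each of total $\gamma$-weight at most $1+\eta$. Then $x$ satisfies all KLM inequalities for the admissible vector $\gamma$.*

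*Proof.* Both sides of (4) are additive over the maximal intervals $I$ of $N$ on the paths. Let $I^+$ be $I$ together with its neighbours, so that $L_\gamma(I)\le\gamma(I^+)$.

If $I$ spans an edge of value $1-\eta$, then $p(I)\ge1+\eta\ge\gamma(I^+)$. Otherwise, $I^+$ lies in $R$, or consists of one member of $B$ and at most four of $R$. It then fits in a vehicle, so $\gamma(I^+)\le1=p(I)$. ∎

By an *up-lifted cover* we mean any valid knapsack inequality
$$y(K)+\sum_{j\notin K}\lambda_jy_j\le|K|-1,$$
where $\lambda\ge0$ and $K$ is minimal subject to $q(K)>Q$. This includes sequential and simultaneous lifting, but not down-lifting.

For a list $\mathcal F$ of admissible vectors, let $P(\mathcal F)$ be the set of points satisfying the following:

- all capacity inequalities, with the exact values $k(N)$;
- all GLM inequalities;
- all KLM inequalities arising from up-lifted covers or from $\mathcal F$.

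Let $LB(\mathcal F)$ be the minimum cost over $P(\mathcal F)$. Let $LB_{\rm KLM}$ be the minimum cost of a point satisfying all KLM inequalities.

**Theorem 3.** *For each $\varepsilon>0$ there is a $\sigma>0$ such that each of the following holds for infinitely many $n$.*

1. *There are demands and a capacity such that, for every list $\mathcal F$ of at most $2^{\sigma n}$ vectors, some metric costs give $LB_{\rm KLM}\ge(2-\varepsilon)LB(\mathcal F)>0$.*
2. *There is a single metric instance on which the same inequality holds for every list of at most $\sigma n$ vectors.*

*In both cases, $P(\mathcal F)$ contains a point with violation factor at least $2-\varepsilon$, and $q/Q$ is the unique admissible vector of maximum strength.*

*Proof.* We may assume $\varepsilon<1$. Let $m\ge4w^2$, $t=wd$ and $Q=2mt$. Let $B$ consist of $m$ customers of demand $Q-d$. Partition $R$ into $2m$ *clusters* of size $t$.

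Edges inside a cluster cost 0. Edges from $R$ to the depot or to $B$ cost 1. All other edges cost 2. These costs are metric. By the degree equations, the cost of a point is
$$2m+2p(B)+2\sum_T\bigl(p(T)-x(T:B)\bigr),\tag{13}$$
where $T$ ranges over the clusters. It is positive whenever $p(V_c)\ge1$.

*The KLM bound.* The incidence vector of $B$ is admissible and gives $p(B)\ge m$. For a cluster $T$, the vector equal to $1/t$ on $T$, $1-\eta$ on $B$ and zero elsewhere is also admissible. (It extends a $(1,k)$-configuration inequality of Padberg [13].) It gives
$$p(T)\ge1+(1-\eta)\,x(T:B).\tag{14}$$
Since $x(R:B)\le2m$, we obtain $LB_{\rm KLM}\ge4m(2-\eta)$.

*A cheap point.* Arrange each cluster as a path. Give its first edge the value $1-\eta$ and its other edges the value 1. Join its first vertex to every member of $B$ with value $1/m$. The resulting point $\hat x$ costs $4m(1+\eta)$. It violates (14) by the factor $(2-\eta)/(1+\eta)$.

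*Capacity inequalities.* Let $W$ contain $j$ members of $B$. At $\hat x$, we have $p(W)=j+\sum_T\pi_T$. Here $\pi_T$ is $p(W\cap T)$, reduced by $j/m$ if $W$ contains the first vertex of $T$. Each $\pi_T$ is non-negative. Also, $k(W)\le j+1$, and $k(W)=j$ if $|W\cap R|\le jd$. A violation therefore requires
$$|W\cap R|>jd\qquad\text{and}\qquad\sum_T\pi_T<1.$$
A cluster meeting $W$ has $\pi_T\ge1-j/m$. If it meets $W$ in at least two vertices, then $\pi_T\ge1+\eta-j/m$.

Suppose that $j\le m/2$. Then exactly one cluster meets $W$, and $j\ge1$. That cluster has more than $jd$ vertices in $W$, so $\pi_T<1$ forces $j>\eta m$. Hence $t>\eta md\ge t$, a contradiction.

Suppose that $j>m/2$. Fewer than $w$ clusters meet $W$ in at least two vertices. So $|W\cap R|\le2m+wt\le md/2<jd$, again a contradiction.

*KLM inequalities.* Assign two clusters to each $j\in B$ uniformly at random, and join their first vertices to $j$ with value 1. This gives $m$ weakened paths, and the average of the resulting points is $\hat x$. By Lemma 7, $\hat x$ satisfies all KLM inequalities for $\gamma$ provided that
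$$\gamma_j+\gamma(T)+\gamma(T')\le1+\eta\tag{15}$$
for all $j\in B$ and all distinct clusters $T,T'$. By (12), this holds if no cluster is heavy for $\gamma$, or if $\gamma(R\setminus D_\gamma)\le\eta$. It also holds for $q/Q$, because $2t/Q\le\eta$.

A minimal cover consists either of two members of $B$, or of one member of $B$ and $d+1$ members of $R$. In either case, validity forces a zero coefficient on each member of $R$ outside the cover. So every up-lifted cover, once scaled, has $\gamma(R\setminus D_\gamma)\le1/(d+1)\le\eta$. Thus $\hat x\in P(\emptyset)$.

*Part 1.* Fix $m=4w^2$ and let $d$ grow, so that $d=\Theta(n)$. Suppose that $2m|\mathcal F|<e^{d/(4w)}$, and choose the partition at random. By Lemma 6, with positive probability no cluster is heavy for any member of $\mathcal F$. For such a partition, $\hat x\in P(\mathcal F)$.

*Part 2.* Fix $d=w$ and let $m$ grow, so that $m=\Theta(n)$. Fix any partition, and let $|\mathcal F|\le m/w^2$. Each vector has fewer than $2w$ heavy clusters. So at most $2\eta m$ clusters are heavy for some member of $\mathcal F$. Delete the edges between these clusters and $B$.

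The new point remains in $P(\emptyset)$. It is an average of weakened paths to which Lemma 7 applies for every $\gamma\in\mathcal F$, so it lies in $P(\mathcal F)$. By (13), it costs at most $4m(1+2\eta)$. The other clusters violate (14) as before.

In both parts, the claimed factors follow by taking $w$ large.

*Strength.* By (12), $\gamma_j\le1-d\gamma(R)/Q$ for $j\in B$, with equality only if $\gamma$ is constant on $R$. Hence
$$\gamma(V_c)\le m+(1-md/Q)\,\gamma(R)\le m+1-md/Q.$$
Equality holds throughout exactly when $\gamma=q/Q$. ∎

Theorem 3 does not impose the polygon inequalities. Imposing them, or any other homogeneous inequalities, still leaves a constant violation factor.

**Theorem 4.** *For each $\varepsilon>0$ there is a $\sigma>0$ such that, for infinitely many $n$, some demands and capacity have the following property. For every list $\mathcal F$ of at most $2^{\sigma n^{1/6}}$ admissible vectors, some point satisfies all valid homogeneous inequalities and all KLM inequalities from $\mathcal F$, yet violates a KLM inequality by a factor of at least $5/4-\varepsilon$.*

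*Proof.* Let $d$ be large and even, and put $a=wd$ and $Q=8wa$. Use the construction of Section 3.2 with
$$v=g=2,\qquad b_1=Q-d,\qquad b_2=Q-a/2.$$
Conditions (8) and (9) hold. Add $Q-a$ isolated customers of demand 1, so that $A$ becomes a subset of a set $R$ of $Q$ unit demand customers. Then $n=Q+2Q^6$.

The isolated customers contribute nothing to $\alpha$ or $\beta$. So $x^*$, and every smaller point, satisfies all valid homogeneous inequalities.

If $|\mathcal F|<e^{d/(4w)}$, Lemma 6 lets us choose $A\subset R$ so that it is heavy for no member of $\mathcal F$. Turn the two paths of $X$ into weakened paths, take the expectation, and multiply by $1-Q^{-2}$. This point is at most $x^*$. By (12) and Lemma 7, it satisfies the KLM inequalities from $\mathcal F$.

The vector $\gamma$ equal to $1/a$ on $A$, $1-\eta$ on $B_1$, $1/2$ on $B_2$ and zero elsewhere is admissible. We have $L_\gamma(A)=5/2-\eta-o(1)$ and $p(A)=2+2\eta+o(1)$. Take $w$ large. ∎

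## 5. A multistar missed by both procedures

Our last example shows that the conflict inequalities can have a large effect on the lower bound, even when both procedures are applied exhaustively.

**Theorem 5.** *For each $m\ge16$ there is a metric instance with $13m$ customers and optimum $8m$ such that:*

- *all capacity, polygon and KLM inequalities, with exact bin packing values, give a bound of at most $4m+176\sqrt m$;*
- *the degree equations and one conflict inequality give the bound $8m$.*

*Proof.* Let $Q=32m$. Take a set $B$ of $m$ customers of demand $Q-10$, a set $R$ of $10m$ customers of demand 1, and a set $J$ of $2m$ customers of demand 11. Edges inside $B\cup R$ cost 0. Edges from $J$ to the depot or to $B\cup R$ cost 1. All other edges cost 2.

These costs are metric, and the cost of a point is
$$4m+4p(B\cup R)-2x((B\cup R):J).$$
The conflict inequality with nucleus $B\cup R$ and satellites $J$ shows that this is at least $8m$. That value is attained by serving each member of $B$ with ten members of $R$, and each member of $J$ alone.

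Now form a random forest $X$ with $m$ paths. Each has a member of $B$ in the middle. On either side come five members of $R$ and then one of $J$. The members of $R$ and $J$ are assigned to their positions uniformly at random. Put
$$\hat x=(1-4/\sqrt m)\,\mathbb EX.$$
The forest $X$ costs $4m$ and the empty forest costs $48m$. So $\hat x$ costs $4m+176\sqrt m$.

Fix a triple $(N,C,S)$. For each of the sets $M=N$ and $M=C$, make the following deletion.

- If $|M\setminus B|>\sqrt m$, delete the edges at one uniformly random member of $M\setminus B$.
- Otherwise, delete all edges of every path of $X$ containing at least three members of $M\setminus B$.

Condition on a given edge being in $X$. The first rule deletes it with probability at most $2/\sqrt m$. Any given vertex outside $B$, other than the ends of this edge, lies on its path with probability at most $1/m$. So the second rule deletes it with probability at most $1/\sqrt m$.

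Let $Y$ consist of the surviving edges in $E(N)\cup E(C:S)$. Then $\mathbb EY\ge\hat x$ on these edges. We claim that $Y$ is acceptable for $\kappa=k$.

Suppose that the second rule was used for $M$. Then the surviving edges that meet $M$ form a feasible forest. Indeed, an infeasible component would contain members of both $B$ and $J$. It would therefore contain three disjoint edges avoiding $B$, and hence three members of $M\setminus B$.

Suppose instead that the first rule was used. Then $M\setminus B$ contains an isolated vertex. The members of $B$ lie in different components. So any subforest of $Y$ has at least $|W\cap B|+1$ components on any set $W$ containing that vertex. This is at least $k(W)$, since $R\cup J$ fits in one vehicle.

These observations give (a) when $M=N$, and (b) when $M=C$. By Lemma 3, $\hat x$ satisfies all polygon inequalities, including the capacity inequalities.

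Finally, take $C=N$ and $S=V_c\setminus N$. Let $T$ be the set of neighbours of $N$ in $S$, and let $\alpha=Y(N:S)$. For any admissible $\gamma$, condition (a) shows that, at $Y$,
$$p(N)=p(N\cup T)+\alpha-|T|\ge\gamma(N\cup T)+\alpha-|T|\ge L_\gamma(N).$$
The last step uses $\gamma_j\le1$. Taking expectations and then decreasing the edge values gives (4) at $\hat x$. ∎

## 6. Conclusion

In terms of the GLM ratio, the rounded polygon procedure can be improved from $1+2/e$ to $1+2/(e+1)$, and no homogeneous inequalities can do better. The conflict inequalities supply the whole of this improvement.

For the knapsack procedure, Theorem 3 agrees with the advice in [7] against lifted covers, as far as up-lifting is concerned. It also shows that maximum strength does not make the naïve vector sufficient. That vector can be the unique strongest one while other vectors almost double the bound. To beat the factor 2 by a constant in the setting of that theorem, a rule using subexponentially many vectors must look beyond the demands. Even then, it needs $\Omega(n)$ vectors.

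Three questions remain open:

- What is the ratio of the polygon procedure with exact bin packing values? It lies between the constants of Theorems 1 and 2.
- What is the KLM ratio of all homogeneous inequalities combined with polynomially many vectors chosen from the demands? It lies between $5/4$ and $1+2/(e+1)$.
- Can the factor 2 between the lower bounds in Theorems 3 and 5 be exceeded? Our upper bounds concern violation factors, and do not settle this.
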